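# Which learning rules are minimum-norm interpolators?

Claude

*Autonomous unpublished manuscript*

**Reading guide.** Benign overfitting is usually explained by naming a norm and showing that the interpolant of smallest norm predicts well. We ask the converse question: which learning rules arise in this way, if one norm must serve for every sample size and every data-generating law? For classification, essentially every continuous rule does. A small perturbation of the supremum norm reproduces the rule exactly, outside a set of expected probability $2/(n+1)$. For real responses there is a price, and we determine it. A fixed norm can run any clipped, scale-equivariant rule on a subsample whose size is uniform on $\{0,\dots,n\}$. The learning curve of the interpolant is then the running average of the rule's learning curve. For a suitable rule, no convex regularizer can use asymptotically larger subsamples selected by the inputs. Appendix A proves the finite-dimensional lemma behind the regression construction. The proofs use elementary convexity, the Arzelà–Ascoli and Weierstrass theorems, and exchangeability.

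## 1 The question raised by minimum-norm explanations

Szepesvári [2026] describes two ways to make an accurate estimator interpolate. The first overwrites its values at the observations. This works for any estimator but involves no optimization principle. The second minimizes a weighted polynomial norm and approximately produces a corrected least-squares fit. This is an optimization principle, but it imitates one particular estimator, and its norm changes with the sample size.

The second construction seems to say more, because being a minimum-norm interpolant seems to be a strong property. We examine how strong it is:

> Given a learning rule, is there one fixed norm whose minimum-norm interpolants make the rule's predictions?

A *data set* $S$ is a finite set of pairs $(x_i,y_i)$ with distinct inputs. A *rule* $A$ maps data sets to predictors. We write $cS$ for $S$ with its responses multiplied by $c$. The symbol $S_n$ denotes an i.i.d. sample, $S_I$ its observations with indices in $I\subseteq[n]$, and $(X,Y)$ an independent test pair. All input laws below are atomless, so samples are data sets almost surely.

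**Definition 1.1 (Admissible regularizer).** A real-valued convex function $\Omega$ on a vector space of predictors is *admissible* if, for every data set $S$, the minimum

$$V(S)=\min\{\Omega(f): f(x_i)=y_i\text{ for all }(x_i,y_i)\in S\}$$

is attained. A function that attains it is a *minimizer for $S$*.

Our conclusions concern every minimizer. Otherwise a rule could be hidden in the tie-breaking.<sup>1</sup>

Why might such a regularizer fail to exist? Its predictions on different data sets are tied to one another.

**Proposition 1.2 (Predictions minimize a common potential).** *Let $\Omega$ be admissible and let $x$ not be an input of $S$. Then $y\mapsto V(S\cup\{(x,y)\})$ is convex. Its minimum is $V(S)$, attained exactly at the values $f(x)$ of the minimizers $f$ for $S$.*

*Proof.* Averaging interpolants proves convexity. An extra constraint cannot lower the minimum, and it leaves the minimum unchanged exactly when some minimizer for $S$ satisfies it. □

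In particular, a unique minimizer is unchanged by a new observation that it predicts correctly. Nearest-neighbor rules and kernel smoothers already violate this requirement. It has no force, however, if predictions never coincide with possible responses. We treat that case first.

## 2 Classification rules are minimum-norm rules

What can a norm express when the responses are class labels? Let $(\mathcal X,\rho)$ be a compact metric space with no isolated points and diameter at most one. Let $\mathcal Y$ be a closed subset of the Euclidean unit sphere in $\mathbb R^K$. The main examples are one-hot vectors and $\{-1,1\}$. Data sets in this section are nonempty.

Consider a rule $A$ with responses in $\mathcal Y$ and outputs in $C(\mathcal X;\mathbb R^K)$. We assume:

- **(A1)** For each $n$, the map from the $n$ observations to $A(S)$ is continuous in the supremum norm.
- **(A2)** For some $\beta\in(0,1]$, we have $\|A(S)\|_\infty\le1-\beta$ for all $S$.
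- **(A3)** $A(-S)=-A(S)$ whenever both data sets have responses in $\mathcal Y$.

For one-hot labels, (A3) is vacuous. Halving a vector of class probabilities gives (A2) without changing the predicted class. No relation between different sample sizes is assumed. For example, $A$ may train a smooth softmax network from a fixed initialization by a prescribed number of full-batch gradient steps, with an architecture depending on $n$.

Let $r(S)$ be half the smallest distance between two inputs of $S$, with $r(S)=1/2$ if $|S|=1$. Define the continuous correction

$$F_S(x)=A(S)(x)+\sum_i\Big(1-\frac{\rho(x,x_i)}{r(S)}\Big)_+\big(y_i-A(S)(x)\big). \tag{1}$$

It interpolates $S$ and equals $A(S)$ outside disjoint open balls of radius $r(S)$.

**Theorem 2.1 (Exact representation).** *Assume (A1)–(A3) and let $0<\epsilon\le\beta/3$. There is a norm on $C(\mathcal X;\mathbb R^K)$ satisfying*

$$(1-\epsilon)\|f\|_\infty\le\|f\|\le\|f\|_\infty$$

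*such that, for every data set $S$ with responses in $\mathcal Y$, the unique minimum-norm interpolant is $F_S$. The same function uniquely minimizes the norm under the margin constraints $\langle y_i,f(x_i)\rangle\ge1$.*

We will place a multiple of every $F_S$ on the boundary of one convex body. The difficulty is that a mixture of functions $F_T$, coming from other data sets of any size, might interpolate $S$ more cheaply. We prevent this by charging each data set according to how well its inputs cover $\mathcal X$.

*Proof.* Extend $A$ to data sets with responses in $-\mathcal Y$ by $A(-S)=-A(S)$. The extension is well defined by (A3). It is continuous because $\mathcal Y$ and $-\mathcal Y$ are closed. Below, $T$ ranges over this enlarged family, and $\rho(x,T)$ is the distance from $x$ to its inputs. By (1) and (A2),

$$|F_T(x)|\le1-\beta\min\{1,\rho(x,T)/r(T)\}\le1-\beta\rho(x,T). \tag{2}$$

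*The norm.* Fix a probability measure $\nu$ of full support on $\mathcal X$, and put

$$c(T)=1-\epsilon\int\rho(x,T)\,\nu(dx)\in[1-\epsilon,1).$$

Call a function an *atom* if it equals some $F_T/c(T)$ or has supremum norm at most one. Let $\mathcal B$ be the convex hull of the atoms, and let $\|f\|=\inf\{a>0:f\in a\mathcal B\}$. The set $\mathcal B$ is symmetric and lies between the supremum-norm balls of radii $1$ and $1/(1-\epsilon)$. Thus $\|\cdot\|$ is a norm with the stated bounds, and $\|F_S\|\le c(S)$.

*Optimality.* Fix $S$ of size $n$. Partition $\mathcal X$ into Borel sets $U_i$ according to a nearest input $x_i$. Each has positive measure. Define

$$\alpha_i=\int_{U_i}(1-\epsilon\rho(x,x_i))\,\nu(dx),\qquad \lambda(f)=\sum_i\alpha_i\langle y_i,f(x_i)\rangle .$$

Since $\sum_i\alpha_i=c(S)$, every $f$ satisfying the margin constraints has $\lambda(f)\ge c(S)$.

Given $T$, put $\Delta_i=1-\langle y_i,F_T(x_i)\rangle$ and $G(T)=c(T)-\lambda(F_T)$. By (2), $\Delta_i\ge\beta\rho(x_i,T)$. Using $\epsilon\le\beta/3$,

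$$\begin{aligned}
G(T)&=\sum_i\int_{U_i}\Big[\epsilon\big(\rho(x,x_i)-\rho(x,T)\big)+(1-\epsilon\rho(x,x_i))\Delta_i\Big]\nu(dx)\\
&\ge\sum_i\int_{U_i}\Big[\epsilon\big(\rho(x,x_i)+\rho(x_i,T)-\rho(x,T)\big)+\tfrac13\Delta_i\Big]\nu(dx).
\end{aligned}\tag{3}$$

Both terms in the last integrand are nonnegative. Hence $\lambda(F_T/c(T))\le1$. The remaining atoms have $\lambda\le c(S)<1$. Therefore $\lambda(f)\le\|f\|$ for all $f$, and $F_S$ is optimal for both problems.

*Nearly optimal atoms.* Suppose $G(T_k)\to0$. By (3), every $\Delta_i$ and every $\rho(x_i,T_k)$ tends to zero, and $\rho(\cdot,T_k)\to\rho(\cdot,S)$ in $L^1(\nu)$. These functions are 1-Lipschitz and $\nu$ has full support, so the convergence is uniform. Thus the inputs of $T_k$ converge to those of $S$ in Hausdorff distance, $c(T_k)\to c(S)$, and eventually $|T_k|\ge n$. There are two cases.

1. Along indices with $|T_k|=n$, number the observations so that $x_i^k\to x_i$. Then $r(T_k)\to r(S)>0$, so $F_{T_k}(x_i)-y_i^k\to0$. Since $\Delta_i\to0$ and the responses are unit vectors, $y_i^k\to y_i$. By (A1), $F_{T_k}\to F_S$ uniformly.
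2. Along indices with $|T_k|>n$, two inputs approach each other, so $r(T_k)\to0$. At each fixed $x$ that is not an input of $S$, eventually $|F_{T_k}(x)|\le1-\beta$.

*Uniqueness.* Let $f$ satisfy the margin constraints and $\|f\|=c(S)$. Then $(1-1/k)f/c(S)$ belongs to $\mathcal B$, so it is the mean of a finitely valued random atom $a_k$. We have $\mathbb E[1-\lambda(a_k)]\le1/k$. By Markov's inequality, with probability tending to one, $a_k=F_T/c(T)$ for some $T$ with $G(T)\le k^{-1/2}$.

Pass to a subsequence along which the probability that this happens with $|T|=n$ converges, say to $\pi$. The atoms are uniformly bounded, so the two cases give

$$|f(x)-\pi F_S(x)|\le(1-\pi)(1-\beta)\qquad\text{whenever }\rho(x,S)>0.$$

By continuity and the absence of isolated points, this holds for all $x$. At $x_1$, the left side is at least $\langle y_1,f(x_1)-\pi y_1\rangle\ge1-\pi$. Hence $\pi=1$ and $f=F_S$. □

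How often does a test point meet a correction?

**Corollary 2.2 (The same predictions under every atomless law).** *Let $\widehat f_n$ be the minimum-norm interpolant of $S_n$ in Theorem 2.1. For every law on $\mathcal X\times\mathcal Y$ with atomless inputs and every $n\ge1$,*

$$\mathbb P\big(\widehat f_n(X)\ne A(S_n)(X)\big)\le\frac2{n+1}.$$

*Proof.* If the predictions differ, then $\rho(X,S_n)<r(S_n)$. In that case $X$ belongs to every closest pair among the $n+1$ inputs. At most two inputs have this property, and the inputs are exchangeable. □

For every loss with values in $[0,1]$, the two expected risks therefore differ by at most $2/(n+1)$. Among atomless laws, the interpolant overfits benignly exactly where $A$ is consistent.

The theorem also covers bounded real responses if we allow one auxiliary output. Encode $y\in[-1,1]$ as $(y/2,\sqrt{1-y^2/4})$. Replace a continuous rule $A$ with values in $[-1,1]$ by $(A/2,0)$. No two encoded responses are antipodal, so (A1)–(A3) hold. Twice the first output of the minimum-norm interpolant fits the original responses and satisfies the bound of Corollary 2.2.

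## 3 A minimum-norm version of any regression rule

What remains true with real responses and a single output? Now predictions and responses have the same range, and Proposition 1.2 is a real constraint. We satisfy it by ordering the inputs and letting each prediction use only the observations that come earlier.

Let $\mathcal X=(0,1]^d$ and $t(S)=\max_i|y_i|$, with $t(\varnothing)=0$.

**Definition 3.1 (Regression rules and regular laws).** A *regression rule* is a Borel map $(S,x)\mapsto A(S)(x)$ such that

$$A(cS)=cA(S)\quad(c\in\mathbb R),\qquad |A(S)(x)|\le t(S).$$

A law $P$ on $\mathcal X\times\mathbb R$ is *regular* if $\mathbb EY^2<\infty$, its input density is bounded above and away from zero, and it has a bounded joint density $p$ satisfying

$$\iint|p(x+v,y)-p(x,y)|\,dx\,dy\le C|v|^s \tag{4}$$

for all $v\in\mathbb R^d$ and some $C,s>0$. Here $p$ is extended by zero.

Every minimum-norm procedure is scale-equivariant, and the bound on $A$ can be enforced by clipping. The rule need not be continuous, stable, or accurate. Uniform inputs with Gaussian noise form a regular law whenever the regression function is Hölder continuous of some positive order.

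**Theorem 3.2 (Representation on a subsample).** *For every regression rule $A$, there is an admissible norm on a space of Lipschitz functions on $\mathcal X$ whose minimizers satisfy $\|f\|_\infty=t(S)$. There are also sets $I_n\subseteq[n]$, determined by $X_1,\dots,X_n,X$, with the following properties. For every regular law there is a constant $C$ such that, for all $n\ge2$:*

*(a) The size $|I_n|$ is uniform on $\{0,\dots,n\}$.*

*(b) With probability at least $1-C/n$, every minimizer $\widehat f_n$ for $S_n$ satisfies*

$$|\widehat f_n(X)-A(S_{I_n})(X)|\le2/n.$$

*(c) For every measurable choice of minimizer, and every Borel loss $\ell:\mathbb R^2\to[0,1]$ that is 1-Lipschitz in its first argument,*

$$\Big|\mathbb E\,\ell(\widehat f_n(X),Y)-\frac1{n+1}\sum_{m=0}^n\mathbb E\,\ell(A(S_m)(X),Y)\Big|\le\frac Cn.$$

The norm depends only on $A$. Part (b) identifies the prediction on the observed sample. Part (c) says that the selected subsample serves the rule as well as an i.i.d. sample of the same size.

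The proof has three ingredients. A finite-dimensional norm performs sequential prediction. A finely interleaved order makes the earlier observations representative. Finally, the observation nearest one face of the cube tells the norm which resolution to use.

### 3.1 Sequential prediction in finite dimension

Can a convex objective carry out a nonlinear recursion? It can, if earlier coordinates receive sufficiently high priority. Let $g_k:[-1,1]^{k-1}\to[-1,1]$, $1\le k\le D$, be continuous odd functions, with $g_1=0$. Given $O\subseteq[D]$ and $y\in[-1,1]^O$, define the *sequential completion* $v$ by

$$v_k=y_k\quad(k\in O),\qquad v_k=g_k(v_1,\dots,v_{k-1})\quad(k\notin O).$$

**Lemma 3.3 (A norm for sequential completion).** *For every $\delta>0$ there is a norm $q$ on $\mathbb R^D$ such that:*

*(i) $q(u)\le\frac32\|u\|_\infty$, and clipping all coordinates to an interval $[-t,t]$ never increases $q$.*

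*(ii) For every $O$ and every $y$ with $\|y\|_\infty=1$, each minimizer $u$ of $q$ subject to $u_O=y$ satisfies $\|u\|_\infty=1$ and $\|u-v\|_\infty\le\delta$.*

Appendix A proves the lemma. The functions $g_k$ are not told which coordinates were observed. In our application, they recognize an observation by its disagreement with the prediction made for it.

### 3.2 Construction of the norm

Divide $\mathcal X$ by its first coordinate into the slabs

$$W_j=\{x:2^{-j}<x^{(1)}\le2^{1-j}\},\qquad j\ge1.$$

For each $j$ we build a norm $N_j$ that handles samples of size at most $4^j$. We suppress $j$ in the notation for its cubes and prediction functions.

*Discretizing the rule.* Choose a dyadic side length $h_j\le2^{-j^2}$ and a regression rule $A_j$ with the following properties. It is continuous in the responses. It depends on the training and test inputs only through their *coarse cubes*, the dyadic cubes of side $h_j$. It vanishes on data sets with more than $4^j$ observations. Finally,

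$$\int_{\mathcal X^{m+1}\times[-16^j,16^j]^m}|A_j-A|\le\exp(-16^j),\qquad1\le m\le4^j. \tag{5}$$

To obtain $A_j$, first restrict the responses to the surface $\|y\|_\infty=1$. Functions that are dyadic step functions of the inputs and continuous in $y$ are dense in $L^1$ there. Approximate $A$ by such a function and clip it to $[-1,1]$. Then average over permutations of the observations and take the odd part in $y$. None of these operations increases the error. Extend homogeneously in $y$. The integral in (5) is a fixed multiple of the error on the surface, so it can be made as small as required.

*Ordering the inputs.* Split each coarse cube into $64^{jd}$ congruent *fine cubes*. Number their positions in the same way in every coarse cube, and call this number the *color*. Let $\prec_j$ order $\mathcal X$ by color, with ties resolved lexicographically. The *core* of a fine cube is the closed concentric cube with a fraction $1-16^{-j}$ of its volume.

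List the fine cubes in $W_1\cup\dots\cup W_j$ as $Q_1,\dots,Q_D$. Put those in $W_j$ first, and the others in order of nondecreasing color. Write $Q_k'$ for the core of $Q_k$ and $z_k$ for its center. Choose a Lipschitz function $\phi_k:\mathcal X\to[0,1]$ that equals one on $Q_k'$ and is supported in the interior of $Q_k$. Put $\Lambda_j=\sum_k\operatorname{Lip}(\phi_k)$.

*The predictions.* Define $g_k$ recursively, together with

$$\theta_k=\min\{1,|u_k-g_k(u_{<k})|/\delta_j\},\qquad\delta_j=256^{-j}.$$

If $Q_k\subseteq W_j$, set $g_k=0$. Otherwise set

$$g_k(u_{<k})=\sum_{E\subseteq[k-1]}\ \prod_{l\in E}\theta_l\prod_{l\in[k-1]\setminus E}(1-\theta_l)\ A_j(S_{E,k})(z_k), \tag{6}$$

where $S_{E,k}$ consists of the pairs $(z_l,u_l)$ with $l\in E$ and $Q_l$ of smaller color than $Q_k$. By induction, $\theta_k$ is continuous and even, while $g_k$ is continuous, odd, and bounded by one. Let $q_j$ be the norm supplied by Lemma 3.3 for $\delta=\delta_j$.

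*Combining the resolutions.* Put $M_0=0$ and $M_j=(M_{j-1}+\Lambda_j+7)/\delta_j$. Write $\operatorname{osc}_Qf=\sup_Qf-\inf_Qf$, and define

$$\begin{aligned}
N_0(f)&=\|f\|_\infty+\operatorname{Lip}(f),\\
N_j(f)&=\|f\|_\infty+M_j\sup_{W_j}|f|+q_j\big(f(z_1),\dots,f(z_D)\big)+2\max_k\operatorname{osc}_{Q_k'}f,\\
\|f\|&=\sup_{j\ge0}N_j(f).
\end{aligned}\tag{7}$$

Our space consists of the functions with $\|f\|<\infty$. The weights $M_j$ grow so quickly that, on a typical sample, the last occupied slab determines which term attains the supremum.

### 3.3 What the minimizer predicts

*Proof of Theorem 3.2.* Constants denoted by $C$ or $c$ may depend on the law and on $d$.

*Admissibility.* For $j\ge1$,

$$N_j(f)\le M_j\sup_{W_j}|f|+7\|f\|_\infty. \tag{8}$$

Hence every Lipschitz function vanishing near the face $x^{(1)}=0$ has finite norm, and every data set can be interpolated. A minimizing sequence has a uniformly convergent subsequence by Arzelà–Ascoli. The norm is lower semicontinuous under uniform convergence, so the minimum is attained.

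If an interpolant has $\|f\|_\infty=t(S)+e$ with $e>0$, clipping it to $[-t(S),t(S)]$ lowers every $N_j$ by at least $e$. Thus minimizers have supremum norm $t(S)$.

*The subsample.* Let $J$ be the largest $j$ for which $W_j$ contains one of $X_1,\dots,X_n,X$. Set

$$I_n=\{i:X_i\prec_JX\}.$$

Since $J$ is symmetric in the $n+1$ inputs, the rank of $X$ is uniform. This proves (a).

*A typical sample.* Fix $j$ with $4^j\ge n$. Let $S^i$ contain the training observations whose inputs precede $X_i$ under $\prec_j$. Let $\mathcal G_j$ be the event that:

1. all $n+1$ inputs lie in cores of resolution $j$ and have distinct colors;
2. for each $i\le n$, we have $16^{-j}\le|Y_i|\le16^j$ and $|Y_i-A_j(S^i)(X_i)|\ge16^{-j}$;
3. for every $I\subseteq[n]$, we have $|A_j(S_I)(X)-A(S_I)(X)|\le1/n$.

The first condition fails with probability at most $Cn16^{-j}+Cn^264^{-j}$. The second fails with probability at most $Cn256^{-j}+Cn16^{-j}$. Here we use the second moment, the bounded density, and the fact that $A_j(S^i)(X_i)$ does not depend on $Y_i$. By (5) and Markov's inequality, the probability that the second holds and the third fails is at most $n2^nC^{n+1}\exp(-16^j)$. Since $n\le4^j$, these bounds give $\mathbb P(\mathcal G_j^c)\le C4^{-j}$.

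If $4^J<n$, all first coordinates exceed $n^{-1/2}$. This has probability at most $e^{-c\sqrt n}$. If $X\in W_J$, then $X^{(1)}<2\min_iX_i^{(1)}$. This has probability at most $C\,\mathbb E\min_iX_i^{(1)}\le C/n$. Consequently,

$$\mathcal G=\{4^J\ge n,\ X\notin W_J\}\cap\bigcap_{j:\,4^j\ge n}\mathcal G_j
\qquad\text{satisfies}\qquad\mathbb P(\mathcal G^c)\le C/n. \tag{9}$$

*The sequential completion.* Work on $\mathcal G$, and write $j=J$ and $t=t(S_n)$. Let $O$ index the cubes containing training inputs, and put $y_k=Y_i/t$ when $X_i\in Q_k$. Let $v$ be the sequential completion of $y$.

We claim that, at $v$, the weight $\theta_k$ equals one for $k\in O$ and zero otherwise. Suppose this holds before index $k$. If $Q_k\subseteq W_j$, then $g_k=0$. Otherwise only $E=O\cap[k-1]$ contributes to (6), and every occupied cube of smaller color has already been listed. By equivariance, $t\,g_k(v_{<k})$ is then the prediction of $A_j$ on $Q_k$ from the observations of smaller color.

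In either case, condition 2 and $\delta_jt\le16^{-j}$ give $\theta_k=1$ for $k\in O$. For $k\notin O$, the definition of $v$ gives $\theta_k=0$. This proves the claim. The cube $Q_{k_0}$ containing $X$ is unoccupied and lies outside $W_j$, so

$$t\,v_{k_0}=A_j(S_{I_n})(X). \tag{10}$$

*The minimizers.* Let $q_*$ be the minimum of $q_j(u)$ subject to $u_O=y$. Put $t_j=\max\{|Y_i|:X_i\in W_j\}$. This maximum is over a nonempty set, and $t_j\ge\delta_jt$.

Let $f$ be any interpolant, and put $\omega=\max_k\operatorname{osc}_{Q_k'}f$. The vector $(f(z_k))_k$ is within $\omega$ of a vector that equals $ty$ on $O$. Lemma 3.3(i) therefore gives

$$\|f\|\ge N_j(f)\ge t+M_jt_j+tq_*+\omega/2. \tag{11}$$

Now choose $u$ attaining $q_*$, and put $F=t\sum_ku_k\phi_k$. This function interpolates, is constant on the cores, and has supremum norm $t$. On unoccupied cubes in $W_j$ we have $v_k=0$, hence $t|u_k|\le\delta_jt\le t_j$. Thus

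$$N_j(F)=t+M_jt_j+tq_*\ge(M_{j-1}+\Lambda_j+7)t.$$

All other terms in (7) are at most the right side. Indeed, $N_0(F)\le(1+\Lambda_j)t$, and (8) handles the rest because $F$ vanishes on $W_i$ for $i>j$.

The minimum norm is therefore $t+M_jt_j+tq_*$. By (11), every minimizer $f$ has $\omega=0$. Its vector $(f(z_k)/t)_k$ then equals $y$ on $O$ and attains $q_*$. Lemma 3.3(ii) and (10) yield

$$|f(X)-A_j(S_{I_n})(X)|\le\delta_jt\le1/n. \tag{12}$$

Condition 3 now proves (b).

*The distribution of the loss.* Order the $n+1$ observations uniformly at random, independently of their values. Let $I'$ index the training observations that precede the test pair. Then

$$\mathbb E\,\ell(A(S_{I'})(X),Y)=\frac1{n+1}\sum_{m=0}^n\mathbb E\,\ell(A(S_m)(X),Y). \tag{13}$$

Fix $j$ with $4^j\ge n$, and average $p$ in $x$ over each coarse cube. By (4), the resulting law $\overline P_j$ is within $Ch_j^s$ of $P$ in total variation. Under $\overline P_j$, the colors are independent and uniform, and are independent of the coarse cubes and responses. Given that there are no ties, they therefore induce an independent uniform order.

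The coarse cubes determine the event $\{J=j\}$. Together with the responses, they also determine $A_j(S_I)(X)$ for every $I$. Returning to $P$, we obtain

$$\Big|\mathbb E\Big[\mathbb I\{J=j\}\big(\ell(A_j(S_{I_n})(X),Y)-\ell(A_j(S_{I'})(X),Y)\big)\Big]\Big|
\le Cn2^{-sj^2}+Cn^264^{-j}\le C4^{-j}.$$

Summing over $4^j\ge n$ gives an error of at most $C/n$. By (9), (12) and condition 3, replacing the two predictions by $\widehat f_n(X)$ and $A(S_{I'})(X)$ costs another $C/n$, including the event $4^J<n$. Equation (13) proves (c). □

### 3.4 Learning curves and rates

What does the theorem say about squared loss? Put $f^\star(x)=\mathbb E[Y\mid X=x]$ and $R_n(A)=\mathbb E(A(S_n)(X)-f^\star(X))^2$. Let $B$ be any measurable choice of minimizer for the norm (7).

**Corollary 3.4 (Transfer of learning curves).** *For every regular law with $\mathbb Ee^{cY^2}<\infty$ for some $c>0$,*

$$R_n(B)=\frac1{n+1}\sum_{m=0}^nR_m(A)+O\Big(\frac{\log n}n\Big). \tag{14}$$

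*In particular, $R_n(A)\to0$ implies $R_n(B)\to0$. For $0<\gamma<1$, the rate $R_n(A)=O(n^{-\gamma})$ passes to $B$. If $R_n(A)\sim an^{-\gamma}$ with $a>0$, then $R_n(B)\sim an^{-\gamma}/(1-\gamma)$.*

*Proof.* Apply part (c) to $\ell(a,y)=\min\{(a-y)^2/b^2,1\}$, where $b=C_0\sqrt{\log n}\ge2$, and multiply by $b^2$. All predictions are bounded by $t(S_n)$. Removing the truncation therefore changes each expectation by at most $4(n+1)\mathbb E[Y^2\mathbb I\{2|Y|>b\}]$. This is $O(1/n)$ for large $C_0$. Subtracting $\mathbb E(Y-f^\star(X))^2$ gives (14). The remaining statements follow by summation. □

The same norm gives (14) for all these laws at once. If $A$ attains such rates by adapting to unknown smoothness, sparsity, or compositional structure, the minimum-norm interpolant adapts with it.

## 4 Can a norm use more of the sample?

Theorem 3.2 uses half of the observations on average, whereas Theorem 2.1 uses all of them. Is the difference an artifact of the construction? The next theorem shows that the whole distribution in part (a) is optimal. Allowing general convex regularizers, and letting them depend on $n$, does not help.

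**Theorem 4.1 (The uniform subsample size is optimal).** *There are a regression rule $A$ and a regular law $P$ with the following property. Let $\Omega_n$ be admissible regularizers, and let $I_n\subseteq[n]$ be Borel functions of $X_1,\dots,X_n,X$. Suppose that, on Borel events of probability tending to one, every $\Omega_n$-minimizer $f$ for $S_n$ satisfies*

$$|f(X)-A(S_{I_n})(X)|\le1. \tag{15}$$

*Then, for every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}\mathbb P(|I_n|\ge\alpha n)\le1-\alpha.$$

Theorem 3.2 attains this bound for every $\alpha$. Integrating over $\alpha$ gives $\limsup_n\mathbb E|I_n|/n\le1/2$. In particular, no sequence of admissible regularizers reproduces this rule on the full sample.

The obstruction comes from Proposition 1.2. Moving one response toward its leave-one-out prediction lowers a common potential. If several predictions depend on each other cyclically, a suitable rule always offers another such move. This is impossible on a finite set of configurations.

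*Proof.* *The rule and the law.* Let $X$ be uniform. Independently, let $Y$ be uniform on the union of

$$E_1=[1,1.1],\quad E_2=[2,2.1],\quad E_3=[3,3.1],\quad E_4=[10,10.1].$$

Let $y_*$ be the response of largest absolute value in $S$, and define the constant predictor

$$A(S)\equiv(-1)^{\#\{i:\ y_i/y_*\in[0.15,\,0.25]\}}\,y_*.$$

Set $A(S)=0$ if $t(S)=0$, or if both $t(S)$ and $-t(S)$ occur as responses. This is a regression rule. On a sample from $P$ with a response in $E_4$, its absolute value is at least 10, and its sign records the parity of the number of responses in $E_2$.

*The dependency graph.* Draw $n+1$ observations. For each $i$, treat observation $i$ as the test pair and the others as the sample. This gives a set $I^i\subseteq[n+1]\setminus\{i\}$. Say that $i$ *fails* if this configuration lies outside the event on which (15) is assumed. Each index fails with the same probability $\eta_n\to0$.

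Call $i$ *heavy* if $|I^i|\ge\alpha n$. Draw an arc $i\to l$ when $i$ is heavy and $l\in I^i$. This graph depends only on the inputs. Fix $k\ge2$, and let $H$ be an independent uniform $k$-element subset of $[n+1]$. We first prove

$$\mathbb P(H\text{ contains a directed cycle})\le k4^k\eta_n+k(3/4)^{\alpha n-1}. \tag{16}$$

*A cycle forces a failure.* Condition on the inputs and $H$, and suppose that a cycle exists. Choose a shortest one and relabel it $1\to2\to\dots\to L\to1$. It has no chords. Thus, for $i\le L$, the set $I^i$ meets the cycle only in the successor of $i$.

Condition also on the responses outside the cycle. Except with probability $k(3/4)^{\alpha n-1}$, each of these $L$ sets contains an outside response in $E_4$. Assume this holds. As the cycle responses vary in $E_1\cup E_2\cup E_3$, the target $A(S_{I^i})$ has absolute value at least 10. Its sign flips exactly when the response of the successor of $i$ enters or leaves $E_2$.

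Assign to each cycle index a low and a high interval, either $(E_1,E_2)$ or $(E_2,E_3)$. Write $s_i=-1$ for low and $s_i=1$ for high. The two assignments have opposite effects on the sign of the predecessor's target. We can therefore choose them so that the target signs at $1,\dots,L$ are

$$s_2,\ s_3,\ \dots,\ s_L,\ -s_1. \tag{17}$$

For each cycle index, draw one low and one high value independently and uniformly from its two intervals. Among the resulting $2^L$ data sets of size $n+1$, choose one with the smallest value of $V$ for $\Omega_n$. No sign vector $s$ equals (17), so some index $i$ has target sign $-s_i$.

Suppose that $i$ does not fail. Then every minimizer for the other $n$ observations predicts at $X_i$ a value of sign $-s_i$ and absolute value at least 9. By Proposition 1.2, $V$ is convex in the $i$th response, is minimized at such a value, and is not minimized at the current response. The alternative response for $i$ lies strictly between these two values. Switching to it strictly lowers $V$, a contradiction.

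Thus at least one of the $2^L$ data sets has a failure in $H$. In each of them, the cycle responses have their original law conditioned on an event of probability $4^{-L}$, and these events are disjoint. The conditional probability of a failure in $H$ is consequently at least $4^{-k}$. Its unconditional probability is at most $k\eta_n$. This proves (16).

*Counting arcs.* In an acyclic graph on $k$ vertices, a topological order bounds the out-degrees by $k-1,\dots,0$. Hence, for $0\le r\le k$, at most $k-r$ vertices have out-degree at least $r$.

Choose $i$ uniformly from $H$. Given the inputs and a heavy $i$, its out-degree within $H$ is hypergeometric, with mean at least $\alpha(k-1)$ and variance at most $k/4$. Take $k$ large and $r=\alpha(k-1)-k^{2/3}$. Chebyshev's inequality and (16) give

$$\limsup_{n\to\infty}\mathbb P(i\text{ is heavy})\le1-\frac rk+k^{-1/3}.$$

The probability on the left is $\mathbb P(|I_n|\ge\alpha n)$. Let $k\to\infty$. □

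## 5 What the theorems establish

How much do we learn from being told that a procedure minimizes some fixed norm? For classification we learn almost nothing about its test predictions. Accurate and inaccurate rules alike are represented by norms within an arbitrarily small factor of the supremum norm. An explanation of benign overfitting must therefore use specific properties of the norm.

For scalar regression, convexity imposes a real restriction, and Theorems 3.2 and 4.1 measure it exactly for subsamples chosen by the inputs. For the laws of Corollary 3.4, the restriction costs no exponent in any rate $n^{-\gamma}$ with $\gamma<1$. Inconsistency theorems for particular kernel or Sobolev norms are thus statements about those geometries.

The results have three limitations. The norms are built from the rule and need not be efficient to evaluate. They are norms on predictors, so we make no claim that gradient descent minimizes a norm of the network weights. Finally, Theorem 4.1 limits the reproduction of a prescribed rule. It is not a minimax lower bound on risk.<sup>2</sup>

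## 6 Take-home messages

- One fixed norm reproduces any classification rule satisfying (A1)–(A3), at every sample size, up to a disagreement probability of $2/(n+1)$.
- With one auxiliary output, the same holds for continuous bounded rules with bounded real responses.
- With a single real output and a regular law, one fixed norm runs any regression rule on a subsample of uniformly distributed size.
- That uniform distribution cannot be improved for all rules, even by convex regularizers that change with the sample size.

## Endnotes

1. **Ties.** The function $F_S$ in (1) is already one of many interpolants of smallest supremum norm. The content of Theorem 2.1 is that a single norm selects it uniquely, for all $S$ simultaneously.

2. **Particular rules.** Some rules need no subsampling, such as those that already minimize a norm. The parity rule shows that no better conversion works for every regression rule.

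## Bibliographical notes

What was known about this question, and where do the proof ideas come from?

The starting point is Szepesvári [2026], in particular the point correction in Proposition 9.2.1 and its imitation by a weighted polynomial norm in Theorem 9.3.1. Belkin et al. [2019] attain nonparametric rates with interpolating local smoothers. Haas et al. [2023] obtain consistent minimum-norm interpolation in fixed dimension by imitating kernel ridge regression with kernels that depend on $n$. Rakhlin and Zhai [2019] and Karhadkar et al. [2026] prove inconsistency for Laplace and Sobolev norms.

In linear models, Bartlett et al. [2020] treat the Euclidean norm. General norms are studied by Koehler et al. [2021], Kur and Bizeul [2026], and Barzilai and Shamir [2026]. These works start from a norm satisfying geometric conditions and bound its risk. Here the procedure is prescribed and the norm is constructed.

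The closest converse result that we know is due to Vaswani et al. [2020], who ask which norm a given interpolating solution of a linear model minimizes. Such a norm may depend on the solution, and hence on the data. Razin and Cohen [2020], Dauber et al. [2020], and Vardi and Shamir [2021] exhibit gradient methods whose selected parameters cannot be explained by norms or by more general fixed regularizers. Our results are compatible with theirs, since we compare test predictions and permit corrections near the observations. Sterkenburg et al. [2026] argue that appeals to the simplicity of an individual interpolant leave an explanatory gap. Theorem 2.1 gives a precise form of that concern for norms. We know of no earlier version of Theorems 2.1, 3.2, or 4.1.

Several ingredients are established ideas. The norm in Section 2 is an atomic norm, verified by a dual certificate as in Chandrasekaran et al. [2012]. Constructing an objective to explain prescribed choices goes back to revealed-preference theory [Afriat, 1967], and appears in control in Baes et al. [2008]. Kaufman [2010] uses renorming to prescribe which points admit best approximations. Predicting from a prefix of random length is a standard online-to-batch conversion [Helmbold and Warmuth, 1995]. The rapidly decreasing weights in Lemma 3.3 resemble convexification by Carleman weights [Klibanov, 1997]. The cycle argument in Section 4 uses the fact that games such as matching pennies have no potential [Monderer and Shapley, 1996].

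## Glossary

**Admissible regularizer.** A convex objective whose minimum over the interpolants of each data set is attained.

**Regression rule.** A Borel, scale-equivariant rule whose predictions are bounded by the largest absolute response.

**Sequential completion.** The vector that keeps the observed coordinates and predicts each other coordinate from its predecessors.

## A Why a norm can perform sequential completion

How can the nonlinear functions $g_k$ be placed inside a convex objective? The nonconvex part of each squared prediction error involves only earlier coordinates. The earlier terms supply enough curvature to absorb it.

*Proof of Lemma 3.3.* By uniform continuity and induction on $k$, there is $\sigma\in(0,1]$ such that, for all $O$, $y$ and $u\in[-1,1]^D$,

$$u_O=y\ \text{ and }\ |u_k-g_k(u_{<k})|\le3\sigma\ \ (k\notin O)\quad\Longrightarrow\quad\|u-v\|_\infty\le\delta. \tag{18}$$

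Choose odd polynomials $b_k$ within $\sigma$ of $g_k$ on the cube, with $b_1=0$. Put $r_k(u)=u_k-b_k(u_{<k})$, so that $|r_k|\le3$ there.

*A convex objective.* We choose positive weights $w_k$ so that $\Phi_k=\sum_{l\le k}w_lr_l^2$ has a positive definite Hessian on $[-1,1]^k$. Start with $w_1=1$. Suppose $\nabla^2\Phi_{k-1}\succeq cI$ on its cube, with $c>0$. We have

$$\nabla^2(r_k^2)=2\nabla r_k\nabla r_k^\top-2r_k\nabla^2b_k.$$

The second term is bounded and involves only the first $k-1$ coordinates. For small $w_k$, the quadratic form of $\nabla^2\Phi_k$ at $(\xi,\zeta)\in\mathbb R^{k-1}\times\mathbb R$ is therefore at least

$$\tfrac c2|\xi|^2+2w_k(\zeta-\langle\nabla b_k,\xi\rangle)^2.$$

This form is positive definite, uniformly on the cube by compactness. We also require $w_k\le\sigma^2w_{k-1}/6$, which ensures

$$9\sum_{l>k}w_l\le3\sigma^2w_k. \tag{19}$$

Finally, multiply all weights by one small constant so that $\Phi=\Phi_D$ satisfies $\|\nabla\Phi\|_1\le1/4$ on the cube. The function $\Phi$ is convex, even, and nonnegative, and $\Phi(0)=0$.

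*From the objective to a norm.* On the cone $\|u\|_\infty\le t$, define $\Psi(t,u)=t\Phi(u/t)$, with $\Psi(0,0)=0$. This perspective function is convex and positively homogeneous. It satisfies

$$\|\nabla_u\Psi\|_1\le\tfrac14,\qquad \partial_t\Psi=\Phi(u/t)-\langle\nabla\Phi(u/t),u/t\rangle\in[-\tfrac14,0].$$

Thus $t+\Psi(t,u)$ increases with $t$, and

$$q(u):=\|u\|_\infty+\Psi(\|u\|_\infty,u)=\min_{t\ge\|u\|_\infty}\{t+\Psi(t,u)\}$$

is convex. It is also even and positively homogeneous, and $\|u\|_\infty\le q(u)\le\frac54\|u\|_\infty$. Hence it is a norm.

If clipping lowers $\|u\|_\infty$ by $e$, it moves each coordinate by at most $e$ and changes the $\Psi$ term by at most $e/2$. It therefore lowers $q$ by at least $e/2$. This proves (i).

*The minimizers.* Let $\|y\|_\infty=1$. The clipping estimate shows that every minimizer $u$ has $\|u\|_\infty=1$. It therefore minimizes $\Phi$ over the points of the cube that equal $y$ on $O$.

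For $k\notin O$, replace $u_k$ by $g_k(u_{<k})$. The new vector is feasible, its earlier residuals are unchanged, and its $k$th residual is at most $\sigma$ in absolute value. Minimality and (19) give

$$w_kr_k(u)^2\le w_k\sigma^2+9\sum_{l>k}w_l\le4\sigma^2w_k.$$

Hence $|u_k-g_k(u_{<k})|\le3\sigma$, and (18) proves (ii). □
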